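# VARIANCE ESTIMATION VIA MODEL SELECTION WHEN THE REGRESSION FUNCTION HAS JUMPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ledwina and Mielniczuk (2010) fit piecewise polynomials on equipartitions to the mean and the log-variance of a Gaussian regression, and choose both partitions by BIC. We ask when the resulting maximum likelihood estimator of the variance is asymptotically equivalent to the one that knows the mean. We assume that the log-variance belongs to one of the models, the design density is continuous and positive, the coefficients are bounded by a large constant, and up to $n$ intervals are allowed. A necessary and sufficient condition is given for an arbitrary bounded mean. It is then evaluated for means consisting of jumps and a Hölder function of order above $1/2$. If square summable jumps $|\Delta_1|\ge|\Delta_2|\ge\cdots$ occur at independent uniform points, then almost surely the equivalence holds if and only if $j\Delta_j\to0$, and the estimator is root-$n$ consistent if and only if $j\Delta_j$ is bounded. For finitely many jumps at arbitrary points, these properties hold if and only if an exponential Liouville exponent of the points is zero or finite, respectively. If only dyadic partitions are used for the mean, one jump at a non-dyadic point destroys root-$n$ consistency.

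2020 *Mathematics Subject Classification*: 62G08, 62G20, 62F12, 11J13.

*Key words and phrases*: adaptivity, Bayes Information Criterion, Diophantine approximation, heteroscedastic regression, model selection, variance function.

## I. Introduction

Consider a sample of size $n$ from the regression model

$$Y=m(X)+\sigma(X)\epsilon, \tag{1}$$

where $\sigma^2$ is the target and $m$ is a nuisance. One would like to estimate $\sigma^2$ as accurately as if $m$ were known. For smooth means, Fan and Yao (1998) and Yu and Jones (2004) showed that local smoothers do so.

Ledwina and Mielniczuk (2010) recall this property and then propose a different estimator. They model $m$ and $\log\sigma^2$ by piecewise polynomials on $k$ and $l$ equal intervals, and select $(k,l)$ by BIC. Their theory establishes consistency for a fixed list of models, while their simulations use lists growing with $n$. The estimator does particularly well in their Example 7, where the mean jumps at the midpoint of the design interval. This suggests our question. *Which jumps of the mean can this estimator tolerate and still behave as if the mean were known?*

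Earlier results on the effect of the mean are mostly stated in terms of smoothness. For a parametric variance, residuals from an optimally smoothed mean give the root-$n$ rate down to Hölder smoothness $1/2$ (Hall and Carroll (1989)). Differences of observations lower the threshold to $1/4$ (Wang et al. (2008)); see Shen et al. (2020) for random designs. Difference-based estimators of a constant variance in the presence of jumps were studied by Müller and Stadtmüller (1999) and Hao et al. (2021).

For selection rules, Barron et al. (1999) give general oracle inequalities, and Gendre (2008) gives one for the mean and the variance jointly. Autin et al. (2010) characterize, in the white noise model, the functions that a selection rule estimates at a given rate. Equipartitions are studied by Birgé and Rozenholc (2006) and by van der Pas and Ročková (2017), whose rates depend on the number of equal blocks needed to represent a step function.

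These results leave our question open, because jumps lie exactly at the critical smoothness. Their squared approximation error on $k$ intervals is $O(1/k)$, as for a Hölder function of order $1/2$. An oracle inequality therefore bounds the squared error of the fitted mean by a multiple of $(\log n/n)^{1/2}$. This error enters the variance estimator as a bias, and the bound misses $n^{-1/2}$ by a factor $(\log n)^{1/2}$.

The factor can be recovered because the equipartitions are not nested. Among about $\sqrt n$ of them one can typically find a partition that nearly matches a number of jumps of order $\log n$, and no more. This logarithm offsets the one in the penalty, and the outcome is a sharp threshold at jump sizes $1/j$. For finitely many jumps we determine all the exceptional locations. For one jump we also find the exact range of the asymptotic bias when that range is bounded. To our knowledge these are the first necessary and sufficient conditions for this estimator to be unaffected by the mean.

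All results concern the ML version of the estimator and a fixed pair $(m,\sigma)$ with $\sigma$ on the list. The negative statements are about this estimator and are not minimax lower bounds.

Secs. II.A and II.B describe the estimator and some properties of the models. The results are stated in Sec. II.C and proved in Sec. III. The Appendix verifies the properties.

## II. Statistical framework and results

**A. The models and the estimator.** In (1), let $X$ have density $f$ on $[0,1]$ and let $\epsilon\sim N(0,1)$ be independent of $X$. Fix $s,t\in\mathbb N$. Let $\Pi_k^s$ be the space of functions that are polynomials of degree less than $s$ on each of $k$ equal, left-closed cells of $[0,1]$. On each cell we use the Legendre polynomials with supremum norm one. Let $\mathcal M_k\subset\Pi_k^s$ and $\mathcal V_l\subset\Pi_l^t$ consist of the functions whose coefficients lie in $[-B,B]$.

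Put $v_0=\log\sigma^2$. We assume throughout:

(A1) $f$ is continuous and positive on $[0,1]$, and $m$ is bounded and measurable.

(A2) $v_0\in\Pi_l^t$ for some $l$. The smallest such $l$ is denoted by $l_0$.

(A3) $B>2\max(s,t)(\|m\|_\infty+\|v_0\|_\infty+1)$.

Write $P_n$ for the sample mean and $P$ for the expectation over $(X,Y)$. Let

$$\gamma(\mu,v)=v(X)+\{Y-\mu(X)\}^2e^{-v(X)},\qquad \pi_n(k,l)=(sk+tl)\frac{\log n}{n}.$$

Let $(\hat k,\hat l,\hat m,\hat v)$ be any measurable minimizer of

$$P_n\gamma(\mu,v)+\pi_n(k,l),\qquad 1\le k,l\le n,\quad \mu\in\mathcal M_k,\quad v\in\mathcal V_l. \tag{2}$$

Then $\hat\sigma^2=e^{\hat v}$ is the estimator (16) of Ledwina and Mielniczuk (2010), with $K=L=n$.

The benchmark is $\check\sigma^2=e^{\check v}$, where $\check v$ minimizes $P_n\gamma(m,v)$ over $\mathcal V_{l_0}$. It is the ML estimator when $m$ and $l_0$ are known. We call $\hat\sigma^2$

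- *root-$n$ consistent* if $\sqrt n\,\|\hat\sigma^2-\sigma^2\|_\infty=O_P(1)$;
- *adaptive* if $\sqrt n\,\|\hat\sigma^2-\check\sigma^2\|_\infty=o_P(1)$.

As all log-variances involved are bounded by $tB$, both definitions may equally be written for log-variances.

Let $\Phi$ be the vector of Legendre basis functions of $\Pi_{l_0}^t$ and $G=\int\Phi\Phi^Tf$. Write $v_0=e_0^T\Phi$, $\check v=\check e^T\Phi$ and, when $\hat l=l_0$, $\hat v=\hat e^T\Phi$. The limit law of $\sqrt n(\check e-e_0)$ is the efficient one, $N(0,2G^{-1})$.

**B. Properties of the models.** Put $\|g\|^2=\int g^2\sigma^{-2}f$, and let $\|g\|_I$ be the same norm restricted to a set $I$. Let $\langle x\rangle$ be the distance from $x$ to $\mathbb Z$. The letters $c,C$ denote positive constants which do not depend on $n,k,l$. Set

$$b_k=\min_{\mu\in\mathcal M_k}\|\mu-m\|^2 .$$

With $d=\mu-m$ and $w=v-v_0$, define

$$\xi_\mu=d^2-2\sigma\epsilon d,\qquad g_{\mu,v}=\gamma(\mu,v)-\gamma(m,v_0)=w+\epsilon^2(e^{-w}-1)+\xi_\mu e^{-v}.$$

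Let $Q(\mu,v)=Pg_{\mu,v}=\int(w+e^{-w}-1+d^2e^{-v})f$. Then $Q(\mu,v_0)=\|d\|^2$, and $Q(\mu,v)$ is comparable to $\|d\|^2+\|w\|^2$ uniformly over the models. We also put $\mathcal M_0=\{m\}$.

(C1) We have $b_k\le\|\mu-m\|^2$ for every $\mu\in\Pi_k^1$. Every $v\in\Pi_l^t$ with $\|v-v_0\|_\infty\le1$ is interior to $\mathcal V_l$. Every $v\in\Pi_l^t$ satisfies $\|v\|_\infty\le C\sqrt l\,\|v\|$.

(C2) For each $\eta\in(0,1)$ there is $C_\eta$ such that, for $x\ge1$, with probability at least $1-Ce^{-x}$,

$$|(P_n-P)g_{\mu,v}|\le\eta Q(\mu,v)+C_\eta(k+l+x)/n$$

for all $k\ge0$, $l\ge1$, $\mu\in\mathcal M_k$ and $v\in\mathcal V_l$.

(C3) For $N\ge1$ and $\rho>0$, with probability at least $1-CN^2e^{-N}$,

$$|(P_n-P)(\varphi e^{-v}\xi_\mu)|\le C\big(\rho\sqrt{N/n}+N/n\big)$$

for all $k,l\le N$, all $\mu\in\mathcal M_k$ with $\|\mu-m\|\le\rho$, and all $\varphi,v\in\Pi_l^t$ with $\|\varphi\|_\infty\le1$ and $\|v\|_\infty\le tB$.

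The last property gives the cost of a jump inside a cell.

(C4) Let $\tau$ lie in a cell $I$ of the $k$th equipartition. Let $S$ be the open interval between $\tau$ and the nearer end of $I$. Suppose that $|m-c_0-\Delta\mathbf 1_{[\tau,1]}|\le\omega$ on $I\setminus\{\tau\}$ for some number $c_0$. Then for every $\mu\in\Pi_k^s$,

$$\big||\mu-m|-|\Delta|\big|\le C\big(\omega+\sqrt k\,\|\mu-m\|_I\big)\quad\text{on }S. \tag{3}$$

Moreover, there is $c_1>0$, depending only on $s,f,\sigma$, such that $\omega\le c_1|\Delta|$ implies

$$\|\mu-m\|_I^2\ge c_1\Delta^2\langle k\tau\rangle/k. \tag{4}$$

**C. Main asymptotic results.** For $0<\lambda<1$ define

$$R(\lambda)=\min_{k\ge1}(b_k+k\lambda),\qquad \psi(\lambda)=\sqrt{\frac{\lambda}{\log(1/\lambda)}},\qquad \kappa=\limsup_{\lambda\to0}\frac{R(\lambda)^2}{\psi(\lambda)^2}.$$

Put $\lambda_n=sn^{-1}\log n$ and $r_n=R(\lambda_n)$. Since $b_k\to0$, we have $r_n\to0$. Since $R$ is monotone and $n\psi(\lambda_n)^2\to s$,

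$$\limsup_{n\to\infty}nr_n^2=s\kappa. \tag{5}$$

THEOREM 1. *Assume* (A1)–(A3). *The estimator $\hat\sigma^2$ is adaptive if and only if $\kappa=0$, and root-$n$ consistent if and only if $\kappa<\infty$. Moreover, if $R(\lambda)=o(\sqrt\lambda)$, then $\Pr(\hat l=l_0)\to1$ and*

$$\hat e-\check e=G^{-1}\int\Phi\,(\hat m-m)^2\sigma^{-2}f+o_P(r_n+n^{-1/2}). \tag{6}$$

*The same holds if $k$ is restricted to powers of two both in* (2) *and in the definition of $R$.*

COROLLARY 1. *Assume* (A1)–(A3) *and restrict $k$ to powers of two. If $m$ has unequal one-sided limits at some point of $(0,1)$ that is not a dyadic rational, then $\hat\sigma^2$ is not root-$n$ consistent.*

From now on all values of $k$ are allowed, and $m_0$ denotes a Hölder function of order $\alpha\in(1/2,1]$. Consider first

$$m(x)=m_0(x)+\sum_{j\ge1}\Delta_j\{\mathbf 1_{[\tau_j,1]}(x)-x\},\qquad |\Delta_1|\ge|\Delta_2|\ge\cdots,\quad\sum_j\Delta_j^2<\infty. \tag{7}$$

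For independent uniform $\tau_j$ the series converges uniformly almost surely (Kallenberg (1973)). The points $\tau_j$ are drawn once and then held fixed.

THEOREM 2. *For almost every sequence $(\tau_j)$ of independent uniform points, the following holds for the mean* (7) *under* (A1)–(A3):

(i) *$\hat\sigma^2$ is adaptive if and only if $j\Delta_j\to0$;*

(ii) *$\hat\sigma^2$ is root-$n$ consistent if and only if $\sup_jj|\Delta_j|<\infty$.*

REMARK 1. If $\sum|\Delta_j|<\infty$, then $j\Delta_j\to0$, and the linear terms in (7) can be absorbed in $m_0$. Thus summable jumps at typical locations have no first-order effect on $\hat\sigma^2$. By Corollary 1, any one of these jumps would destroy the root-$n$ rate for the dyadic list.

REMARK 2. A symmetric stable Lévy process of index $\nu\in(0,2)$ has a series representation (7) with $m_0$ linear, jump sizes independent of their locations, and $j^{1/\nu}|\Delta_j|$ tending to a positive constant (Samorodnitsky and Taqqu (1994), Sec. 3.10). Take one of its paths as $m$. Almost surely, $\hat\sigma^2$ is adaptive for $\nu<1$, root-$n$ consistent but not adaptive for $\nu=1$, and not root-$n$ consistent for $\nu>1$.

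For finitely many jumps the exceptional null set can be described exactly. Let

$$m=m_0+\sum_{j=1}^r\Delta_j\mathbf 1_{[\tau_j,1]},\qquad \Delta_j\ne0,\quad 0<\tau_1<\dots<\tau_r<1. \tag{8}$$

For $h\in\mathbb Z^r$ put $|h|=\sum|h_j|$ and $\theta_h=\langle h^T\tau\rangle$, and define

$$\beta(\tau)=\limsup_{|h|\to\infty,\ \theta_h\ne0}\frac{\log(1/\theta_h)}{|h|}.$$

THEOREM 3. *Assume* (A1)–(A3) *and* (8). *Then $\hat\sigma^2$ is adaptive if and only if $\beta(\tau)=0$, and root-$n$ consistent if and only if $\beta(\tau)<\infty$.*

REMARK 3. By the Borel–Cantelli lemma, $\beta(\tau)=0$ for almost all $\tau$. By Liouville's inequality, $\beta(\tau)=0$ whenever all $\tau_j$ are algebraic. On the other hand, $\beta=\infty$ on a dense $G_\delta$ set, since each set $\bigcup_{|h|>M}\{\tau:0<\theta_h<e^{-M|h|}\}$ is open and dense.

For a single irrational $\tau$ with continued fraction denominators $q_j$, we have $\beta(\tau)=\limsup q_j^{-1}\log q_{j+1}$. This follows from the best approximation property of the $q_j$ and the bounds $1/(2q_{j+1})<\langle q_j\tau\rangle<1/q_{j+1}$ (Khinchin (1964)). Hence every value in $[0,\infty]$ occurs. The same exponent is used in the spectral theory of quasi-periodic operators; see Avila and Jitomirskaya (2009).

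Selection of the variance model is insensitive to these arithmetic effects. The loss of adaptivity in Theorem 3 is caused by the logarithm in the penalty for the mean.

COROLLARY 2. *Assume* (A1)–(A3) *and let $m$ have bounded variation. Then $\Pr(\hat l=l_0)\to1$. If $sk\log n$ in the penalty is replaced by $c_*k$, with a sufficiently large constant $c_*=c_*(s,t,B,f)$, then the resulting estimator is adaptive.*

Finally, we determine the bias in the intermediate case of Theorem 3 for one jump.

THEOREM 4. *Assume* (A1)–(A3) *and* (8), *with a single jump $\Delta$ at $\tau$ and $0<\beta(\tau)<\infty$. Put*

$$z_*=\frac{|\Delta|}{\sigma(\tau)}\sqrt{2s\,\beta(\tau)f(\tau)}.$$

*There are random variables $Z_n\ge0$ such that*

$$\sqrt n(\hat e-\check e)=Z_n\,G^{-1}\Phi(\tau)+o_P(1)$$

*and $\Pr(Z_n>z)\to0$ for every $z>z_*$. Every $z\in[0,z_*]$ is the limit in probability of $Z_n$ along some subsequence. Along that subsequence, $\sqrt n(\hat e-e_0)$ converges in law to $N(zG^{-1}\Phi(\tau),2G^{-1})$.*

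## III. Proofs of the main results

**A. Proof of Theorem 1.** Write $\hat d=\hat m-m$ and $\hat w=\hat v-v_0$. Unless stated otherwise, assertions about the estimators hold with probability tending to one. The argument applies without change to the dyadic list.

*Step 1: preliminary bounds.* Take $x=\sqrt{\log n}$ in (C2). For fixed $\eta$ and large $n$ we get $|P_ng_{\mu,v}-Q|\le\eta(Q+\pi_n)$ on all the models. The minimum defining $r_n$ is attained at some $k\le r_n/\lambda_n\le n$. Compare the minimizer of (2) with the best approximation to $m$ in this $\mathcal M_k$, paired with $v_0$. Since $\eta$ is arbitrary,

$$Q(\hat m,\hat v)+\pi_n(\hat k,\hat l)\le(1+o_P(1))(r_n+tl_0n^{-1}\log n). \tag{9}$$

As $r_n\ge\lambda_n$, it follows that

$$\|\hat d\|^2+\|\hat w\|^2\le C_0r_n,\qquad(\hat k+\hat l)\lambda_n\le C_0r_n. \tag{10}$$

Apply (C3) with $\rho^2=C_0r_n$ and $N=nr_n/\sqrt{\log n}$. Here $N\to\infty$ and $N\ge\max(\hat k,\hat ll_0)$. Uniformly over $\varphi,v\in\Pi^t_{\hat ll_0}$ with $\|\varphi\|_\infty\le1$ and $\|v\|_\infty\le tB$, we obtain

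$$P_n(\varphi e^{-v}\xi_{\hat m})=\int\varphi e^{-v}\hat d^2f+o(r_n). \tag{11}$$

The space $\Pi^t_{\hat ll_0}$ contains $\hat v$, $v_0$ and the components of $\Phi$.

*Step 2: selection.* Suppose that $R(\lambda)=o(\sqrt\lambda)$, so that $r_n^2=o(\lambda_n)$. For $l<l_0$ the distance from $v_0$ to $\Pi_l^t$ is positive. Hence $\hat l\ge l_0$ by (10).

If $\hat l>l_0$, then $\hat l-l_0\ge\hat l/(l_0+1)$. Comparing $(\hat m,\hat v)$ with $(\hat m,v_0)$ in (2) gives

$$P_ng_{m,\hat v}+P_n\{(e^{-\hat v}-e^{-v_0})\xi_{\hat m}\}\le-c\,\hat l\lambda_n. \tag{12}$$

By (C2) with $k=0$, the first term is at least $c_2\|\hat w\|^2-C(\hat l+\sqrt{\log n})/n$ for some $c_2>0$. For the second term, write

$$e^{-\hat v}-e^{-v_0}=-\hat w\int_0^1e^{-v_0-u\hat w}\,du.$$

By (10), (11) and (C1), the absolute value of that term is at most

$$C\|\hat w\|_\infty r_n\le C\sqrt{\hat l}\,\|\hat w\|r_n\le c_2\|\hat w\|^2+C\hat l\,r_n^2.$$

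So the left side of (12) is at least $-o(1)\hat l\lambda_n$, a contradiction. Thus $\hat l=l_0$.

*Step 3: expansion.* Under the same condition, (10) now gives $\|\hat w\|_\infty=o_P(1)$. So $\hat v$ is an interior point, and the likelihood equations read

$$P_n\{\Phi(\epsilon^2e^{-\hat w}-1)\}+P_n(\Phi e^{-\hat v}\xi_{\hat m})=0.$$

The first term equals $P_n\{\Phi(\epsilon^2-1)\}-(G+o_P(1))(\hat e-e_0)$. By (10) and (11), the second equals $\int\Phi\hat d^2\sigma^{-2}f+o_P(r_n)$.

The estimator $\check e$ is consistent by (C2) with $k=0$, and it satisfies the same equations without the second term. Hence

$$\check e-e_0=G^{-1}P_n\{\Phi(\epsilon^2-1)\}+o_P(n^{-1/2}).$$

Subtraction proves (6). If $\kappa<\infty$, then $R(\lambda)=o(\sqrt\lambda)$, and (5), (6) and (10) give both sufficiency statements.

*Step 4: necessity.* We now make no assumption on $R$, and suppose that $\hat\sigma^2$ is root-$n$ consistent. By (C1), $\hat v$ is interior to $\mathcal V_{\hat l}$. Differentiating in the direction of constant functions gives

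$$P_n\{(Y-\hat m)^2e^{-\hat v}\}=1=P_n\{(Y-m)^2e^{-\check v}\}.$$

Therefore

$$P_n(e^{-\hat v}\xi_{\hat m})=P_n\{\sigma^2\epsilon^2(e^{-\check v}-e^{-\hat v})\}\le C\|\hat v-\check v\|_\infty,$$

and (11) yields $b_{\hat k}\le\|\hat d\|^2\le C\|\hat v-\check v\|_\infty+o(r_n)$.

There is $M<\infty$ such that $C\|\hat v-\check v\|_\infty\le M/\sqrt n$ with probability at least $1/2$ for all large $n$. If $\hat\sigma^2$ is adaptive, any $M>0$ will do. In view of (10), for each large $n$ there exists an admissible $k$ with

$$b_k\le M/\sqrt n+o(r_n),\qquad k\lambda_n\le C_0r_n.$$

We use this $k$ at a larger sample size, in the spirit of the maxiset argument of Autin et al. (2010). Fix an integer $T\ge2$ with $2C_0/\sqrt T\le1/4$. For large $n$ we have $\lambda_{Tn}\le2\lambda_n/T$, so

$$r_{Tn}\le M/\sqrt n+(2C_0/T+o(1))r_n.$$

Thus $x_n=\sqrt n\,r_n$ satisfies $x_{Tn}\le M\sqrt T+x_n/2$ for large $n$, and $\limsup_jx_{T^j}\le2M\sqrt T$. Since $r_n$ is eventually nonincreasing, $\limsup x_n\le2MT$. The integer $T$ does not depend on $M$, so (5) proves both necessity statements. ∎

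**B. Proof of Corollary 1.** Let $\tau$ be the point of the jump. If $0<\langle x\rangle<1/4$, then $\langle2x\rangle=2\langle x\rangle$. Hence $\langle2^j\tau\rangle\ge1/4$ for infinitely many $j$. For large such $j$ and all $i\le j$, the inclusion $\mathcal M_{2^i}\subset\Pi^s_{2^j}$ and (4) give $b_{2^i}\ge c2^{-j}$. So the dyadic version of $R$ satisfies $R(4^{-j})\ge c2^{-j}$, and $\kappa=\infty$. ∎

**C. Proof of Theorem 2.** Put $a_0=\limsup j|\Delta_j|\in[0,\infty]$. By Theorem 1 it suffices to show that, almost surely,

$$ca_0^2\le\kappa\le Ca_0^2. \tag{13}$$

Let $U$ be the series in (7), summed over a cofinite set $F$ of indices. For $[x,x+\delta]\subset[0,1]$ with $\delta\le1/2$,

$$E\sup_{0\le u\le\delta}\{U(x+u)-U(x)\}^2\le8\delta\sum_{j\in F}\Delta_j^2. \tag{14}$$

Indeed, rotating the points $\tau_j$ modulo one reduces this to $x=0$. For finite $F$, the process $U(u)/(1-u)$ is a martingale with variance $u(1-u)^{-1}\sum_F\Delta_j^2$, and Doob's inequality applies. Fatou's lemma gives the general case.

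*Upper bound.* Suppose that $a_0<a<\infty$. For a large power of two $N$, put $J=\lfloor(\log N)/8\rfloor$ and $T=\lfloor N^{1/4}\rfloor$. For $N<k\le2N$ consider the event

$$E_k=\{\langle k\tau_j\rangle\le\tfrac12(j/J)^2\ \text{for all }j\le J\}.$$

Its probability is $p=(J!/J^J)^2\ge e^{-2J}\ge N^{-1/4}$. We show that some $E_k$ occurs, using the second moment method of metric number theory (cf. Harman (1998)).

Let $q=\gcd(k,k')$. Given $k\tau_j$ modulo one, $k'\tau_j$ modulo one is uniform on $k/q$ equally spaced points. It therefore falls in a given arc of length $u$ with conditional probability at most $u+q/k$. If $q\le\sqrt N$, this gives

$$\Pr(E_k\cap E_{k'})\le p^2(1+J^2N^{-1/2})^J.$$

The number of remaining pairs, including the diagonal, is at most $\sum_{q>\sqrt N}(2N/q)^2\le CN^{3/2}$. For them we use the bound $p$. By Chebyshev's inequality, the probability that no $E_k$ occurs is at most

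$$(1+J^2N^{-1/2})^J-1+CN^{-1/2}p^{-1}=O(N^{-1/4}).$$

Choose the smallest $k$ for which $E_k$ occurs, and put $k=2N$ if there is none. This choice depends only on $\tau_1,\dots,\tau_J$.

Except with probability $O(N^{-1/2})$, the points $\tau_1,\dots,\tau_T$ are more than $1/N$ apart. Let $U$ be the part of the series with $j>T$, and let $U_k(x)=U(\lfloor kx\rfloor/k)$. Since $U$ is independent of $k$, (14) gives $E\int(U-U_k)^2=O(N^{-5/4})$. So $\int(U-U_k)^2\le N^{-9/8}$ except with probability $O(N^{-1/8})$. These exceptional probabilities are summable over powers of two. Almost surely, all three properties hold for all large $N$.

Now approximate $m$ by a step function on $k$ cells. Replace $U$ by $U_k$. The continuous function $m_0(x)-x\sum_{j\le T}\Delta_j$ can be approximated with squared error $O(N^{-2\alpha}+N^{-2}\log^2N)$. Finally, move each of the first $T$ jumps to the nearest grid point. The intervals over which they move are disjoint, so the squared error of this last operation is at most

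$$\frac Ck\sum_{j\le T}\Delta_j^2\langle k\tau_j\rangle\le\frac CN\Big(J^{-2}\sum_{j\le J}j^2\Delta_j^2+\sum_{j>J}\Delta_j^2\Big)\le\frac{Ca^2}{NJ}$$

for large $N$. By (C1), $b_k\le Ca^2/(N\log N)$ for large $N$, with $C$ independent of $a$.

Given a small $\lambda$, take $N$ within a factor two of $a\{\lambda\log(1/\lambda)\}^{-1/2}$. Then $R(\lambda)\le b_k+2N\lambda\le Ca\psi(\lambda)$. Letting $a\downarrow a_0$ gives the upper bound in (13).

*Lower bound.* Suppose that $0<a<a_0$. There are infinitely many $J$ with $|\Delta_J|\ge a/J$. For these $J$ put $N=\lfloor e^{J/16}\rfloor$ and consider the following events.

(a) For every $k\le N$, at least $J/4$ indices $j\le J$ satisfy $\langle k\tau_j\rangle\ge1/4$.

(b) The points $\tau_1,\dots,\tau_J$ are more than $2/N$ apart.

(c) For each $j\le J$, the series in (7) without its $j$th term oscillates by at most $c_1a/(2J)$ on $[\tau_j-2/N,\tau_j+2/N]\cap[0,1]$.

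For fixed $k$, the count in (a) is binomial with parameters $J$ and $1/2$. By Hoeffding's inequality, (a) fails with probability at most $Ne^{-J/8}\le e^{-J/16}$. Event (b) fails with probability $O(J^2/N)$. By (14), applied conditionally on $\tau_j$, event (c) fails with probability $O(J^3/N)$. Hence almost surely all three hold for all large $J$ under consideration.

Let $N/2<k\le N$. By (b), the first $J$ jumps lie in different cells. On the cell containing $\tau_j$, the function $m_0(x)-\Delta_jx$ oscillates by $O(N^{-\alpha})=o(1/J)$. Together with (c), this allows us to use (4) on each of these cells. By (a), every $\mu\in\Pi_k^s$ satisfies

$$\|\mu-m\|^2\ge\frac{c_1}{k}\sum_{j\le J}\Delta_j^2\langle k\tau_j\rangle\ge\frac{c_1a^2}{16JN}.$$

Every $k\le N$ has a multiple in $(N/2,N]$. Therefore $b_k\ge c_1a^2/(16JN)$ for all $k\le N$.

Take $\lambda=a^2/(JN^2)$. For $k>N$ we have $k\lambda\ge a^2/(JN)$. Thus $R(\lambda)\ge ca^2/(JN)$ and

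$$\frac{R(\lambda)^2}{\psi(\lambda)^2}\ge c^2a^2\,\frac{\log(1/\lambda)}{J}\to\frac{c^2a^2}{8}.$$

Here $c$ does not depend on $a$. Letting $a\uparrow a_0$ along a sequence completes the proof of (13). ∎

**D. Proof of Theorem 3.** Put

$$D_k=\max_{j\le r}\langle k\tau_j\rangle/k,\qquad R_\tau(\lambda)=\min_{k\ge1}(D_k+k\lambda).$$

Then $cD_k\le b_k\le C(D_k+k^{-2\alpha})$. The upper bound follows by moving the jumps to the grid. The lower bound follows from (4) for large $k$. For each of the finitely many other $k$, it suffices to note that $D_k>0$ implies $b_k>0$.

Replacing $k$ by a multiple does not increase $D_k$. Taking the smallest multiple that is at least $\lambda^{-1/(2\alpha+1)}$, we get

$$cR_\tau(\lambda)\le R(\lambda)\le CR_\tau(\lambda)+C\lambda^{2\alpha/(2\alpha+1)}. \tag{15}$$

The last term is $o(\psi(\lambda))$, since $\alpha>1/2$.

We claim that

$$\tfrac12W(\lambda)\le R_\tau(\lambda)\le C\{W(\lambda)+\lambda\},\qquad W(\lambda)=\sup_{h:\,\theta_h\ne0}\min\Big(\frac{\theta_h}{|h|},\frac{\lambda}{\theta_h}\Big). \tag{16}$$

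For the left inequality, fix $k$ and $h$ with $\theta_h\neq0$. If $k\ge1/(2\theta_h)$, then $k\lambda\ge\lambda/(2\theta_h)$. Otherwise the point of $k^{-1}\mathbb Z$ nearest to $h^T\tau$ is an integer, at distance $\theta_h$. This distance is at most $|h|D_k$, so $D_k\ge\theta_h/|h|$.

For the right inequality we use Khinchin's inhomogeneous transference principle, in the form proved by Håstad (1988). If $\Lambda\subset\mathbb R^{r+1}$ is a lattice of full rank and $x\notin\Lambda$, then the dual lattice contains $y\ne0$ with

$$\langle y^Tx\rangle\ge c_r\,|y|_2\operatorname{dist}(x,\Lambda),$$

where $c_r>0$ depends only on $r$.

Write $\rho=R_\tau(\lambda)$, $N=\rho/(4\lambda)$ and $\delta=\rho/2$. No positive integer $k\le2N$ has $D_k<\delta$. Consider

$$\Lambda=\Big\{\Big(\frac kN,\frac{p-k\tau}{N\delta}\Big):k\in\mathbb Z,\ p\in\mathbb Z^r\Big\},\qquad x=(1,0,\dots,0).$$

A point of $\Lambda$ at distance less than $1/2$ from $x$ would have $N/2<k<3N/2$ and $D_k<\delta$. Hence $\operatorname{dist}(x,\Lambda)\ge1/2$.

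The dual vectors are $(N\theta,N\delta h)$, where $\theta=h^T\tau-h_0$, $h\in\mathbb Z^r$ and $h_0\in\mathbb Z$. One of them therefore satisfies

$$\min(N|\theta|,\tfrac12)\ge\langle N\theta\rangle\ge c(N|\theta|+N\delta|h|)>0.$$

It follows that $\theta\ne0$, $|\theta|\ge c\rho|h|$ and $\lambda/|\theta|\ge c\rho$. If $|\theta|>1/2$, then $\rho\le C\lambda$. Otherwise $|\theta|=\theta_h$ and $\rho\le CW(\lambda)$. This proves (16).

Both $\psi(\lambda)$ and $\lambda/\psi(\lambda)$ increase on $(0,1/e)$. On this interval, the term of $W$ indexed by $h$, divided by $\psi(\lambda)$, is therefore largest at $\lambda=\theta_h^2/|h|$. The square of its maximal value is $|h|^{-1}\log(|h|/\theta_h^2)$. These maximizers tend to zero as $|h|\to\infty$, while any finite set of indices contributes only $O(\lambda)$ to $W$. Consequently,

$$\limsup_{\lambda\to0}W(\lambda)^2/\psi(\lambda)^2=2\beta(\tau).$$

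By (15) and (16), $c\beta(\tau)\le\kappa\le C\beta(\tau)$, and Theorem 1 applies. ∎

**E. Proof of Corollary 2.** The term of $W$ indexed by $h$ is at most $\sqrt{\lambda/|h|}$, and each fixed term is $O(\lambda)$. Thus (16) gives $R_\tau(\lambda)=o(\sqrt\lambda)$ for every finite vector $\tau$.

Changing $m$ on a countable set, assume that it is right-continuous, and continuous at $1$. Fix $\eta>0$ and remove from $m$ its finitely many jumps of size at least $\eta$. Let $\tau$ be their locations, with $D_k=0$ if there are none. For large $k$ the remaining function oscillates by at most $2\eta$ on each cell, and the sum of these oscillations is at most the total variation of $m$. Hence $b_k\le C_\eta D_k+C\eta/k$, with $C$ independent of $\eta$.

Passing to the smallest multiple of $k$ that is at least $\sqrt{\eta/\lambda}$, we obtain $R(\lambda)\le C_\eta R_\tau(\lambda)+C\sqrt{\eta\lambda}$ for small $\lambda$. So $R(\lambda)=o(\sqrt\lambda)$, and Theorem 1 gives the first assertion.

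For the modified penalty, redefine $r_n=R(c_*/n)+n^{-1}\log n$, which is $o(n^{-1/2})$. Take $c_*\ge2C_{1/2}$, with $C_{1/2}$ from (C2). Step 1 of Sec. III.A, with $\eta=1/2$, gives $\|\hat d\|^2+\|\hat w\|^2\le Cr_n$ and $\hat k+\hat l\le Cnr_n$. Property (C3), with $N$ a large multiple of $nr_n$, gives (11) with remainder $O(r_n)$. Step 2 is unchanged, and Step 3 yields $\hat e-\check e=O_P(r_n)+o_P(n^{-1/2})=o_P(n^{-1/2})$. ∎

**F. Proof of Theorem 4.** Write $\beta=\beta(\tau)$. Since $\beta>0$, the point $\tau$ is irrational, so $\sigma$ and $\Phi$ are continuous there. Put

$$A=\Delta^2f(\tau)/\sigma^2(\tau),\qquad \tilde r_n=\min_k(AD_k+k\lambda_n)=AR_\tau(\lambda_n/A).$$

Then $z_*^2=2sA\beta$. By Sec. III.D, both $r_n$ and $\tilde r_n$ are $O(n^{-1/2})$.

*The expansion.* Moving the jump to the grid gives $b_k\le(A+o(1))D_k+Ck^{-2\alpha}$ as $k\to\infty$. Passing to multiples as in (15), we get $r_n\le\tilde r_n+o(n^{-1/2})$.

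Every $b_k$ is positive, so $\hat k\to\infty$ in probability by (10). Also $\hat k\|\hat d\|^2=O_P(1/\log n)$. Hence (3), with $S$ the interval between $\tau$ and the nearest point of the selected grid, gives $\|\hat d\|_S^2=(A+o_P(1))D_{\hat k}$.

Since $\|\hat w\|_\infty=o_P(1)$, we have $Q(\hat m,\hat v)\ge(1-o_P(1))\|\hat d\|^2$. Now (9) implies

$$\tilde r_n\le AD_{\hat k}+\hat k\lambda_n\le\|\hat d\|^2+\hat k\lambda_n+o_P(n^{-1/2})\le\tilde r_n+o_P(n^{-1/2}). \tag{17}$$

In particular, the part of $\|\hat d\|^2$ outside $S$ is $o_P(n^{-1/2})$. Substitution in (6) gives the asserted expansion, with $Z_n=\sqrt n\,AD_{\hat k}$.

*The upper bound.* Let $q_j$ be the continued fraction denominators of $\tau$, so that $D_{q_j}<1/(q_jq_{j+1})$. Put $u_j=1/(q_jq_{j+1}^2)$. For $u_j\le\lambda\le u_{j-1}$ set $x=D_{q_j}/\psi(\lambda)$ and $y=q_j\lambda/\psi(\lambda)$. For large $j$, monotonicity of $\psi(\lambda)$ and $\lambda/\psi(\lambda)$ gives

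$$x^2\le\frac{\log(1/u_j)}{q_j},\qquad y^2\le\frac{\log(1/u_{j-1})}{q_{j-1}},\qquad xy\le\frac{3\log q_{j+1}}{q_{j+1}}.$$

The first two bounds have upper limit $2\beta$, and the third tends to zero. Since $(x+y)^2\le\max(x^2,y^2)+3xy$, we obtain $\limsup R_\tau(\lambda)^2/\psi(\lambda)^2\le2\beta$. Thus $\limsup n\tilde r_n^2\le z_*^2$, and (17) gives $Z_n\le z_*+o_P(1)$.

*Attainment.* Let $0<z<z_*$. Take a subsequence of convergents $p/q=p_j/q_j$ with $q_j^{-1}\log q_{j+1}\to\beta$. Put $\delta=|\tau-p/q|$ and $n=\lfloor z^2/(A\delta)^2\rfloor$. Then

$$\sqrt nA\delta\to z,\qquad\log n\sim2\beta q,\qquad\lambda_n\sim Aq\delta^2(z_*/z)^2.$$

Since $q^2\delta\to0$, the choice $k=q$ shows that $\tilde r_n\le(1+o(1))A\delta$.

If the point of $k^{-1}\mathbb Z$ nearest to $\tau$ differs from $p/q$, then $D_k\ge1/(kq)-\delta$. For all such $k$,

$$AD_k+k\lambda_n\ge2\sqrt{A\lambda_n/q}-A\delta=(2z_*/z-1+o(1))A\delta.$$

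This exceeds $\tilde r_n$ by at least $cn^{-1/2}$. By (17), $D_{\hat k}=\delta$ with probability tending to one, so $Z_n\to z$ in probability along these sample sizes. A diagonal argument gives the endpoints $z=0$ and $z=z_*$. The limit law follows from that of $\check e$. ∎

## Appendix. Verification of properties (C1)–(C4)

*Property* (C1). Truncating a step function at $\pm\|m\|_\infty$ does not increase its distance from $m$, and by (A3) it produces an element of $\mathcal M_k$. The Legendre coefficient of order $j$ of $v$ is at most $(2j+1)\|v\|_\infty$ in absolute value, which gives the second statement. The third is the equivalence of norms on polynomials of bounded degree, rescaled to a cell.

*A chaining bound.* For (C2) and (C3) we use a standard argument; cf. Baraud (2010). Let $\mathcal T$ have diameter at most $C$ in a $D$-dimensional space with norm $|\cdot|$. Suppose that functions $F_\vartheta$, $\vartheta\in\mathcal T$, satisfy

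$$|F_\vartheta|\le(1+\epsilon^2)u_\vartheta(X),\qquad|F_\vartheta-F_{\vartheta'}|\le|\vartheta-\vartheta'|(1+\epsilon^2)u_{\vartheta\vartheta'}(X),$$

where all the functions $u$ have $\|u\|_\infty\le C$ and $\|u\|\le C\rho$. Then, with probability at least $1-Ce^{-x}$,

$$\sup_{\mathcal T}|(P_n-P)F_\vartheta|\le C\Big(\rho\sqrt{\frac{D+x}{n}}+\frac{D+x}{n}\Big). \tag{18}$$

To see this, note that $E(1+\epsilon^2)^p\le C^pp!$. By Bernstein's inequality,

$$|(P_n-P)(F_\vartheta-F_{\vartheta'})|\le C|\vartheta-\vartheta'|\big(\rho\sqrt{y/n}+y/n\big)$$

except with probability $2e^{-y}$, and a single $F_\vartheta$ obeys the same bound without the factor $|\vartheta-\vartheta'|$. Take $2^{-j}$-nets of $\mathcal T$ with at most $(C2^j)^D$ points. Apply these bounds to the points of the first net and to the links between consecutive nets, with $y=x+C'(j+1)D$ and $C'$ large. Summing over $j$ and using continuity in $\vartheta$ gives (18).

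*Property* (C2). Fix $k,l$ and take $\mathcal T=\{(\mu,v)\in\mathcal M_k\times\mathcal V_l:Q\le\rho^2\}$, with the norm

$$\|\mu\|_\infty+\|v\|_\infty+(\|\mu\|+\|v\|)/\rho.$$

The hypotheses of (18) hold because $g_{m,v_0}=0$ and

$$|g_{\mu,v}-g_{\mu',v'}|\le C(1+\epsilon^2)(|\mu-\mu'|+|v-v'|).$$

Put $z=k+l+x$. For $j\ge0$ use (18) with $\rho^2=2^jz/n$ and with $z+j$ in place of $x$. The resulting bound is

$$C(1+j)2^{j/2}z/n\le(\eta2^{j-1}+C_\eta)z/n.$$

For given $(\mu,v)$ take the smallest $j$ with $Q\le2^jz/n$. This yields the required inequality, after enlarging $C_\eta$ to cover $j=0$. The exceptional probabilities, summed over $j,k,l$, total at most $Ce^{-x}$. By (A3), all these constants can be chosen to depend only on $s,t,B,f$ and $\eta$.

*Property* (C3). Use the norm $\|\mu\|_\infty+\|\mu\|/\rho+\|\varphi\|_\infty+\|v\|_\infty$. The functions $\varphi e^{-v}\xi_\mu$ are bounded by $C(1+\epsilon^2)|\mu-m|$, and their increments by

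$$C(1+\epsilon^2)\{|\mu-\mu'|+|\mu-m|(|\varphi-\varphi'|+|v-v'|)\}.$$

Apply (18) with $D\le(s+2t)N$ and $x=N$, and sum over $k,l\le N$.

*Property* (C4). Let $c'$ be the value of $c_0+\Delta\mathbf 1_{[\tau,1]}$ on the longer of the two parts into which $\tau$ divides $I$. On that part the polynomial $\mu-c'$ has $L^2$ norm at most $C\|\mu-m\|_I+\omega k^{-1/2}$. This part contains a half of $I$, so equivalence of norms gives

$$\sup_I|\mu-c'|\le C(\omega+\sqrt k\,\|\mu-m\|_I).$$

On $S$ we have $\big||m-c'|-|\Delta|\big|\le\omega$, and (3) follows.

For (4), let $c_1$ be so small that $C\omega\le|\Delta|/4$ in (3). Either $C\sqrt k\,\|\mu-m\|_I\ge|\Delta|/4$, or $|\mu-m|\ge|\Delta|/2$ throughout $S$. As $S$ has length $\langle k\tau\rangle/k\le1/k$, both cases give (4) after decreasing $c_1$. ∎

## References

F. Autin, E. Le Pennec, J.-M. Loubes and V. Rivoirard (2010), *Maxisets for model selection*, Constr. Approx. 31, 195–229.

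A. Avila and S. Jitomirskaya (2009), *The Ten Martini Problem*, Ann. of Math. 170, 303–342.

Y. Baraud (2010), *A Bernstein-type inequality for suprema of random processes with applications to model selection in non-Gaussian regression*, Bernoulli 16, 1064–1085.

A. Barron, L. Birgé and P. Massart (1999), *Risk bounds for model selection via penalization*, Probab. Theory Related Fields 113, 301–413.

L. Birgé and Y. Rozenholc (2006), *How many bins should be put in a regular histogram*, ESAIM Probab. Statist. 10, 24–45.

J. Fan and Q. Yao (1998), *Efficient estimation of conditional variance functions in stochastic regression*, Biometrika 85, 645–660.

X. Gendre (2008), *Simultaneous estimation of the mean and the variance in heteroscedastic Gaussian regression*, Electron. J. Statist. 2, 1345–1372.

P. Hall and R. J. Carroll (1989), *Variance function estimation in regression: the effect of estimating the mean*, J. Roy. Statist. Soc. B 51, 3–14.

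N. Hao, Y. S. Niu and H. Xiao (2021), *Equivariant variance estimation for multiple change-point model*, arXiv:2108.09431.

G. Harman (1998), *Metric Number Theory*, Clarendon Press, Oxford.

J. Håstad (1988), *Dual vectors and lower bounds for the nearest lattice point problem*, Combinatorica 8, 75–81.

O. Kallenberg (1973), *Canonical representations and convergence criteria for processes with interchangeable increments*, Z. Wahrsch. Verw. Gebiete 27, 23–36.

A. Ya. Khinchin (1964), *Continued Fractions*, Univ. of Chicago Press, Chicago.

T. Ledwina and J. Mielniczuk (2010), *Variance function estimation via model selection*, Appl. Math. (Warsaw) 37, 387–411.

H.-G. Müller and U. Stadtmüller (1999), *Discontinuous versus smooth regression*, Ann. Statist. 27, 299–337.

S. van der Pas and V. Ročková (2017), *Bayesian dyadic trees and histograms for regression*, Adv. Neural Inform. Process. Systems 30, 2089–2099.

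G. Samorodnitsky and M. S. Taqqu (1994), *Stable Non-Gaussian Random Processes*, Chapman & Hall, New York.

Y. Shen, C. Gao, D. Witten and F. Han (2020), *Optimal estimation of variance in nonparametric regression with random design*, Ann. Statist. 48, 3589–3618.

L. Wang, L. D. Brown, T. T. Cai and M. Levine (2008), *Effect of mean on variance function estimation in nonparametric regression*, Ann. Statist. 36, 646–664.

K. Yu and M. C. Jones (2004), *Likelihood-based local linear estimation of the conditional variance function*, J. Amer. Statist. Assoc. 99, 139–144.
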